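\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\z}{{\boldsymbol z}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Sequential Majorizing Measures from a Doubling Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
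\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Block, Dagan, and Rakhlin that
majorizing measures control sequential Rademacher complexity, in expectation
and with high probability. The proof iterates an elementary inequality that
compares a partition function at parameters $\lambda$ and $2\lambda$. It
constructs no chain of approximations and uses neither a martingale tail bound
nor a union bound. It gives explicit constants, and lets the majorizing
integral depend on the function and on the realized path. We also give a short
proof of the same authors' bounds on fractional covering numbers.
\end{abstract}

\noindent\textbf{Keywords:} Majorizing Measures, Sequential Rademacher
Complexity, Fractional Covers, Online Learning

\section{Introduction}

Many guarantees in learning theory come down to bounding the supremum of a
random process. With independent data, the process has sub-Gaussian increments
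for a metric that is fixed once the sample is given. Its supremum is then
bounded by an entropy integral \citep{dudley} or, more precisely, by a
majorizing measure \citep{fernique,talagrand}.

Online learning leads instead to a family of martingales \citep{rst10,rst15}.
Let $\eps_1,\dots,\eps_n$ be independent uniform signs, and let $\z$ be a
$\mathcal Z$-valued tree of depth $n$, that is, a sequence of labels
$\z_t(\eps)\in\mathcal Z$ depending only on $\eps_1,\dots,\eps_{t-1}$. The
sequential Rademacher complexity of a class $\F$ on $\z$ is
\[
 \R_n(\F,\z)=\E\,\sup_{f\in\F}\frac1n\sum_{t=1}^n\eps_t f(\z_t(\eps)).
\]
Here distances are measured along the path $\eps$, so the metric depends on
the very signs that drive the process. The main theorem of
\citet[Theorem~3]{bdr} states that the majorizing measure bound holds
nonetheless.

Their proof, which builds on the binary case treated by \citet{alon}, has four
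stages. A self-normalized tail bound of \citet{delapena} is upgraded by
peeling to an inequality with an iterated logarithm. Markov's inequality and a
union bound then limit the mass of pairs of trees with a large increment. Each
ball is pruned of the trees that belong to too many such pairs. Finally, a
chain is selected through the pruned balls. In their work on multiclass
regret, \citet{ashkezari} select a chain by independent sampling, while
keeping the concentration bounds and the control of exceptional pairs. We
dispense with all four stages.

Our argument has several classical antecedents. Integrating the increments
against $\mu\otimes\mu$ and then reasoning deterministically goes back to
\citet{grr} and \citet{fernique}; see also \citet{bednorz}. The closest
arguments in learning theory are the PAC-Bayesian chaining of \citet{audibert}
and the chaining of measures of \citet{chu23}. Averaging exponential
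supermartingales over a prior is the method of mixtures, used for instance by
\citet{seldin}. Replacing a ball by a quadratic penalty is standard in
rate-distortion theory, whose link with majorizing measures was developed by
\citet{liu}. Related recent work treats soft maxima \citep{chu26} and replaces
chains by posterior means \citep{khribch}. The majorizing measure bounds in
these works are for a metric that does not depend on the signs, so they do not
apply to trees as stated. The step that we have not found elsewhere is
Lemma~\ref{lem:doubling}, which closes the recursion on one scalar function.

The contributions, in order of appearance, are as follows.
\begin{enumerate}
\item We prove the sequential majorizing measure theorem at full strength
(Theorem~\ref{thm:main}). The only probabilistic input is
$\cosh x\le e^{x^2/2}$. This is our main result, and its entire proof is
Appendix~\ref{app:main}.
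\item Using the same quadratic penalty, we reprove the horizon-free bounds of
\citet{bdr} on fractional covering numbers by a single induction
(Theorem~\ref{thm:fat}).
\item We combine the two arguments to recover their bound on $\R_n$ by the
integral of the square root of the fat-shattering dimension
(Corollary~\ref{cor:integral}).
\end{enumerate}

\paragraph{Notation.}
Trees are written in bold. Throughout, $\F$ is a nonempty class of functions
$\mathcal Z\to[0,1]$, $f(\z)$ is the tree with labels $f(\z_t(\eps))$, and
$\F(\z)=\{f(\z):f\in\F\}$. For a real-valued tree $\bv$ put
\[
 \T_\bv(\eps)=\sum_{t=1}^n\eps_t\bv_t(\eps),\qquad
 \|\bv(\eps)\|^2=\sum_{t=1}^n\bv_t(\eps)^2 .
\]
The set $\U$ of $[0,1]$-valued trees of depth $n$ is a finite-dimensional
cube, and measures on it are Borel probability measures. There are finitely
many paths, so every function of $\eps$ is measurable. Logarithms are natural,
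and $\lesssim$ hides a universal constant.

\section{Majorizing Measures and a Doubling Inequality}

We begin with the functional of \citet{bdr}.

\begin{definition}
For $\bu\in\U$ and a path $\eps$, let
$B_\delta(\bu,\eps)=\{\bv\in\U:\|\bv(\eps)-\bu(\eps)\|^2\le n\delta^2\}$.
For a measure $\mu$ on $\U$ and $\alpha\in[0,1]$, set
\[
 I^\alpha_\mu(\bu,\eps)=\alpha+\frac1{\sqrt n}\int_\alpha^1
 \sqrt{\log\frac1{\mu(B_\delta(\bu,\eps))}}\,d\delta,
 \qquad
 I^\alpha_{\F,\z}=\inf_{\supp\mu\subseteq\F(\z)}\
 \sup_{\bu\in\F(\z),\ \eps}I^\alpha_\mu(\bu,\eps).
\]
\end{definition}

The following is their Theorem~3, with explicit constants and without a
separability assumption. Values $\alpha>1$ need no treatment, because
$\T_{f(\z)}\le n$.

\begin{theorem}\label{thm:main}
Let $\z$ be a $\mathcal Z$-valued tree of depth $n$ and let $\rho\in(0,1)$.
With probability at least $1-\rho$, simultaneously for all $\alpha\in[0,1]$,
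\[
 \sup_{f\in\F}\frac1n\T_{f(\z)}(\eps)\le
 17\,I^\alpha_{\F,\z}+2\sqrt{\frac{\log(1/\rho)}n}.
\]
Moreover, $\R_n(\F,\z)\le17\inf_{\alpha\in[0,1]}I^\alpha_{\F,\z}$.
\end{theorem}

The proof gives more. The measure need not be supported on the class, and each
tree pays only for its own integral along the realized path.

\begin{proposition}\label{prop:mgf}
Let $\mu$ be a measure on $\U$, let $\alpha\in(0,1]$, and put
\[
 X(\eps)=\sup_{\bu\in\U}\big[\T_\bu(\eps)-17\,n\,I^\alpha_\mu(\bu,\eps)\big].
\]
Then $\E\,e^{\lambda X/2}\le e^{\lambda^2n/4}$ for every $\lambda\in(0,1]$.
In particular, $\E X\le0$.
\end{proposition}

To state the inequality behind this, fix $\mu$, a tree $\bu\in\U$ and a path
$\eps$. Suppress $\eps$ from the notation and write
$d(\bv)=\|\bv(\eps)-\bu(\eps)\|$. For real $\lambda$ define the positive,
finite quantities
\begin{align*}
 L(\lambda)&=\int e^{\lambda\T_\bv-\lambda^2d(\bv)^2}\,d\mu(\bv),
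 \qquad\qquad
 Z(\lambda)=\int e^{-2\lambda^2d(\bv)^2}\,d\mu(\bv),\\
 W(\lambda)&=\iint
 e^{\lambda(\T_\bv-\T_\bw)-\frac{\lambda^2}2\|\bv(\eps)-\bw(\eps)\|^2}
 \,d\mu(\bv)\,d\mu(\bw).
\end{align*}
The partition function $L$ sees the process near $\bu$, and $Z$ is a smoothed
mass of a ball around $\bu$. The quantity $W$ has mean at most one and does
not depend on $\bu$.

\begin{lemma}[Doubling inequality]\label{lem:doubling}
For every $\bu$, $\eps$ and $\lambda$,
\[
 L(2\lambda)\le L(\lambda)^2\,\frac{W(2\lambda)}{Z(\lambda)^3}.
\]
\end{lemma}

The lemma limits the growth of $\lambda^{-1}\log L(\lambda)$ when $\lambda$
doubles. For small $\lambda$ this function has an upper bound that is free of
$\bu$. For $\lambda\approx1/\alpha$ it bounds $\T_\bu$, up to a $Z$ term and
an error of order $n\alpha$. On adding up the doubling steps, the $Z$ terms
give the majorizing integral and the $W$ terms give one error common to all
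$\bu$. The argument is thus still multi-scale, but nothing random has to be
selected or controlled uniformly. The dependence of the metric on the path
causes no difficulty, since only $W$ and one similar integral are ever
averaged over $\eps$. The proofs are in Appendix~\ref{app:main}.

\section{Fractional Covers and Fat-Shattering Dimension}

To apply Proposition~\ref{prop:mgf} one needs a measure that gives substantial
mass to balls. We recall the relevant notions from \citet{alon,bdr} and
\citet{rst15}.

\begin{definition}
The fractional covering number $N'(\F,\delta,\z)$ is the infimum of the
numbers $N$ for which some measure $\mu$ on $\U$ satisfies
$\mu(B_\delta(f(\z),\eps))\ge1/N$ for all $f\in\F$ and all $\eps$.
\end{definition}

Allowing measures on all real-valued trees gives the same number, since labels
can be clipped to $[0,1]$.

\begin{definition}
A tree $\boldsymbol x$ of depth $k$ is $\delta$-shattered by $\F$ if there is
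a real-valued witness tree $\bw$ such that, for each path $\eps$, some
$f\in\F$ has $\eps_t\big(f(\boldsymbol x_t(\eps))-\bw_t(\eps)\big)\ge\delta/2$
for all $t\le k$. The supremum of such $k\ge0$ is $\fat_\delta(\F)$.
\end{definition}

This dimension is nondecreasing in $\F$, nonincreasing in $\delta$, and zero
for $\delta>1$.

\begin{theorem}\label{thm:fat}
For every tree $\z$ and every $\delta>0$,
\[
 N'(\F,\delta,\z)\le\Big(\frac{17}\delta\Big)^{3\,\fat_{\delta/3}(\F)}
 \qquad\text{and}\qquad
 \log N'(\F,\delta,\z)\le10\sum_{i\ge0}\fat_{2^i\delta/3}(\F).
\]
\end{theorem}

The first bound is Theorem~13 of \citet{bdr}. The second is their
Proposition~16, with a factor $i$ removed from the $i$th summand. For recent
bounds on ordinary, non-fractional covers, see \citet{shao}.

The proof, in Appendix~\ref{app:fat}, keeps the idea of \citet{bendavid},
\citet{alon} and \citet{bdr}: run a version of the standard optimal algorithm
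of \citet{littlestone}, and guess when to shrink the class. Using several
scales at once is also the approach of \citet{daskalakis} to realizable
regression. The saving comes from inducting on the smoothed mass of a ball.
Its integrand factors along the path, so there is no need to count the errors
of each size.

\section{Consequences for Online Learning}

Mixing the covers over scales gives the following bound of \citet{bdr}, proved
in Appendix~\ref{app:misc}.

\begin{corollary}\label{cor:integral}
For every tree $\z$ of depth $n$,
\[
 \R_n(\F,\z)\lesssim\inf_{\alpha\in[0,1]}
 \Big(\alpha+\frac1{\sqrt n}\int_\alpha^1\sqrt{\fat_\delta(\F)}\,d\delta\Big).
\]
\end{corollary}

In the setting of \citet{rst10}, the minimax average regret against $\F$ under
absolute loss is at most $2\sup_\z\R_n(\F,\z)$, so it obeys the same bound.
For a binary class of Littlestone dimension $d$, this is the optimal rate
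$\sqrt{d/n}$ of \citet{alon}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Since $\frac12\|\bv(\eps)-\bw(\eps)\|^2\le d(\bv)^2+d(\bw)^2$, we have
$L(2\lambda)L(-2\lambda)\le W(2\lambda)$. Since
\[
 \tfrac23\big(\lambda\T_\bv-\lambda^2d(\bv)^2\big)
 +\tfrac13\big(-2\lambda\T_\bv-4\lambda^2d(\bv)^2\big)=-2\lambda^2d(\bv)^2,
\]
H\"older's inequality gives $Z(\lambda)^3\le L(\lambda)^2L(-2\lambda)$.
Multiply the two bounds and cancel $L(-2\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mgf}]
Let $\lambda_j=2^j\lambda$. As $\lambda\le1\le1/\alpha$, there is $J\ge0$ with
$1/(2\alpha)<\lambda_J\le1/\alpha$. Put
\[
 W_0=\int e^{\lambda\T_\bv-\lambda^2n/2}\,d\mu(\bv),
 \qquad W_j=W(\lambda_j)\quad(1\le j\le J).
\]
Every real-valued tree $\bv$ satisfies
$\E\,e^{\T_\bv(\eps)-\|\bv(\eps)\|^2/2}\le1$: average over
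$\eps_n,\dots,\eps_1$ in turn, using $\cosh x\le e^{x^2/2}$. Applying this to
the trees $\lambda\bv$ and $\lambda_j(\bv-\bw)$ and integrating gives
$\E W_j\le1$ for $0\le j\le J$. Now fix $\bu$ and $\eps$, and write
$\Phi_j=-\log Z(\lambda_j)\ge0$.

\medskip\noindent\emph{Iteration.}
For $1\le j\le J$, Lemma~\ref{lem:doubling} reads
\[
 \frac{\log L(\lambda_j)}{\lambda_j}\le
 \frac{\log L(\lambda_{j-1})}{\lambda_{j-1}}
 +\frac{\log W_j}{\lambda_j}+\frac32\,\frac{\Phi_{j-1}}{\lambda_{j-1}}.
\]
At the lower end, $\log L(\lambda_0)\le\lambda^2n/2+\log W_0$. At the upper
end, Cauchy--Schwarz gives
$\lambda_J(\T_\bu-\T_\bv)\le\lambda_J\sqrt n\,d(\bv)\le
n/4+\lambda_J^2d(\bv)^2$, and hence
$\log L(\lambda_J)\ge\lambda_J\T_\bu-n/4-\Phi_J$. Summing over $j$ and using
$1/\lambda_J<2\alpha$, we get
\begin{equation}\label{eq:iterate}
 \T_\bu\le\frac{n\alpha}2+\frac32\sum_{j=0}^J\frac{\Phi_j}{\lambda_j}
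 +\frac{\lambda n}2+\sum_{j=0}^J\frac{\log W_j}{\lambda_j}.
\end{equation}

\noindent\emph{The first sum.}
The function $h(\delta)=-\log\mu(B_\delta(\bu,\eps))$ is nonincreasing and
right-continuous, with $h(1)=0$. So there is a least $\delta_j\in[\alpha,1]$
with $h(\delta_j)\le2n\lambda_j^2\delta_j^2$. Restricting the integral
$Z(\lambda_j)$ to $B_{\delta_j}(\bu,\eps)$ gives
\[
 \frac{\Phi_j}{\lambda_j}
 \le\frac{h(\delta_j)+2n\lambda_j^2\delta_j^2}{\lambda_j}
 \le4n\lambda_j\delta_j^2
 =4n\lambda_j\alpha^2+8n\int_\alpha^{\delta_j}\lambda_j\delta\,d\delta .
\]
If $\alpha\le\delta<\delta_j$, then $\lambda_j\delta<\sqrt{h(\delta)/(2n)}$ by
minimality. A sum of distinct $\lambda_j$ is at most twice its largest term.
Therefore $\sum_j\lambda_j\le2/\alpha$ and
$\sum_{j:\,\delta_j>\delta}\lambda_j\delta\le\sqrt{2h(\delta)/n}$ for
$\delta\ge\alpha$. Since $12\sqrt2<17$,
\begin{equation}\label{eq:entropy}
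 \frac{n\alpha}2+\frac32\sum_{j=0}^J\frac{\Phi_j}{\lambda_j}
 \le\frac{25}2\,n\alpha+12\sqrt{2n}\int_\alpha^1\sqrt{h(\delta)}\,d\delta
 \le17\,n\,I^\alpha_\mu(\bu,\eps).
\end{equation}

\noindent\emph{The second sum.}
Neither $J$ nor the $W_j$ depend on $\bu$. Hence \eqref{eq:iterate} and
\eqref{eq:entropy} give, on every path,
\[
 e^{\lambda X/2}\le e^{\lambda^2n/4}\prod_{j=0}^JW_j^{\,2^{-j-1}}.
\]
The exponents sum to less than one, so by H\"older's inequality the product
has mean at most one. This is the first claim. Jensen's inequality then gives
$\E X\le\lambda n/2$, and we let $\lambda\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\mu$ and $\alpha\in(0,1]$ for which
$K=\sup_{\bu\in\F(\z),\,\eps}I_\mu^\alpha(\bu,\eps)$ is finite. Then
$S:=\sup_f\T_{f(\z)}\le17nK+X$. Let $x=2\sqrt{n\log(1/\rho)}$. If $x\ge n$,
then $X>x$ is impossible. Otherwise Markov's inequality with $\lambda=x/n$
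gives $\PP(X>x)\le e^{-x^2/(4n)}=\rho$. Thus
\[
 \E S\le17nK,\qquad \PP(S>17nK+x)\le\rho .
\]
Let $K$ decrease to its infimum $K_*$ over $\mu$ and $\alpha\in(0,1]$. The
events above increase, so both bounds hold with $K_*$. Finally,
$K_*\le I^\alpha_{\F,\z}$ for all $\alpha\in(0,1]$, and also for $\alpha=0$
because $I^\alpha_{\F,\z}\le\alpha+I^0_{\F,\z}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fat}}\label{app:fat}

Both bounds come from one construction. Fix $\gamma\in(0,1]$ and $b\ge2$. Let
$s_i=\gamma b^{i-1}$, and let $m$ be the largest index with $s_m\le1$. Put
$\Psi(\G)=\sum_{i=1}^m\fat_{s_i}(\G)$, with $\Psi(\emptyset)=0$; this is finite
when $\G$ is finite. Fix $A\ge1$ such that
\begin{equation}\label{eq:A}
 A^{\lceil i/2\rceil}\ge2^{i+1}b^{2i}\qquad(1\le i\le m).
\end{equation}

\begin{lemma}\label{lem:median}
Let $\G\subseteq\F$ be finite and nonempty, and let $x\in\mathcal Z$. There is
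$y\in\{g(x):g\in\G\}$ such that each nonempty class
$\G_i^\pm=\{g\in\G:\pm(g(x)-y)\ge s_i\}$, $1\le i\le m$, satisfies
$\Psi(\G_i^\pm)\le\Psi(\G)-\lceil i/2\rceil$.
\end{lemma}

\begin{proof}
Suppose that $\G',\G''\subseteq\G$ are nonempty and
$\min_{\G'}g(x)-\max_{\G''}g(x)\ge s$. Take trees $s$-shattered by $\G'$ and
$\G''$, cut them to equal depth, and join them under the root $x$, with the
midpoint of the gap as witness. This shows that
$\fat_s(\G)\ge1+\min\{\fat_s(\G'),\fat_s(\G'')\}$. A gap of at least $s_i$
allows this at each of the scales $s_1,\dots,s_i$, and so implies
\begin{equation}\label{eq:gap}
 \Psi(\G')+\Psi(\G'')\le2\Psi(\G)-i .
\end{equation}
Write $\G_{\le y}=\{g\in\G:g(x)\le y\}$, and similarly for the other
inequalities. Let $y$ be the least value of $\G$ at $x$ with
$\Psi(\G_{>y})\le\Psi(\G_{\le y})$; the largest value qualifies. By
minimality, also $\Psi(\G_{<y})\le\Psi(\G_{\ge y})$. Hence
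$\Psi(\G_i^+)\le\Psi(\G_{\le y})$ and $\Psi(\G_i^-)\le\Psi(\G_{\ge y})$.
Applying \eqref{eq:gap} to $(\G_i^+,\G_{\le y})$ or to $(\G_{\ge y},\G_i^-)$
gives $2\Psi(\G_i^\pm)\le2\Psi(\G)-i$. The claim follows because $\Psi$ is
integer-valued.
\end{proof}

Given $\z$, call a tree $\bv$ \emph{$\G$-consistent} if each label
$\bv_t(\eps)$ lies in $\{g(\z_t(\eps)):g\in\G\}$. If $\fat_s(\G)=0$, then any
two functions in $\G$ differ by less than $s$ at every point. Therefore
\begin{equation}\label{eq:zero}
 \fat_s(\G)=0\quad\Longrightarrow\quad
 \text{every $\G$-consistent tree lies in }B_s(g(\z),\eps)
 \text{ for all }g\in\G\text{ and }\eps .
\end{equation}

\begin{lemma}\label{lem:soft}
Let $q\in(0,1)$. For each finite nonempty $\G\subseteq\F$ and each tree $\z$
of depth $n\ge0$, there is a measure $\mu_{\G,\z}$ on $\G$-consistent trees
such that, for all $g\in\G$ and all $\eps$,
\[
 \int q^{\|\bv(\eps)-g(\z(\eps))\|^2/\gamma^2}\,d\mu_{\G,\z}(\bv)
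 \ge q^{2n}A^{-\Psi(\G)}.
\]
\end{lemma}

\begin{proof}
We induct on $n+|\G|$. For $n=0$, take the unit mass on the empty tree.
Otherwise let $x$ be the root label of $\z$, let $\z^-$ and $\z^+$ be its
subtrees, and take $y$ and $\G_i^\pm$ from Lemma~\ref{lem:median}. Each
$\G_i^\pm$ is a proper subset of $\G$. Let $\nu$ be the law of the tree with
root $y$ and independent subtrees drawn from $\mu_{\G,\z^-}$ and
$\mu_{\G,\z^+}$. Define $\mu_{\G,\z}$ as the mixture that gives weight
$(1-q)2^{-i-1}$ to $\mu_{\G_i^\pm,\z}$ for each nonempty $\G_i^\pm$, and the
remaining weight, which is at least $q$, to $\nu$.

Put $R=q^{2n}A^{-\Psi(\G)}$ and $D=|g(x)-y|/\gamma$. By induction, the
component $\nu$ contributes at least
$q\cdot q^{D^2}\cdot q^{-2}R=q^{D^2-1}R$ to the integral. This suffices if
$D<1$. Otherwise $b^{i-1}\le D<b^i$ for some $1\le i\le m$, and $g$ belongs to
$\G_i^+$ or $\G_i^-$. By induction, Lemma~\ref{lem:median} and \eqref{eq:A},
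that component contributes at least
\[
 (1-q)\,2^{-i-1}A^{\lceil i/2\rceil}R\ge(1-q)D^2R .
\]
The two contributions total at least $R$, because
$q^{D^2-1}\ge q^{D^2}\ge1-(1-q)D^2$ by Bernoulli's inequality.
\end{proof}

\begin{proposition}\label{prop:cover}
There is a measure $\mu$ on $\F$-consistent trees such that
$\mu(B_{3\gamma}(f(\z),\eps))\ge(2A)^{-3\Psi(\F)/2}$ for all $f\in\F$ and all
$\eps$.
\end{proposition}

\begin{proof}
The tree $\z$ has finitely many labels. So there is a finite $\G\subseteq\F$
such that each $f\in\F$ is within $\gamma/2$ of some $g\in\G$ at all of them.
As $\sqrt6+\frac12<3$, the ball $B_{3\gamma}(f(\z),\eps)$ contains
$B=B_{\sqrt6\gamma}(g(\z),\eps)$. Write $\psi=\Psi(\G)\le\Psi(\F)$, choose $q$
with $q^{2n}=\frac12A^{-\psi/2}$, and take $\mu=\mu_{\G,\z}$.

If $\psi=0$, then $\mu(B)=1$ by \eqref{eq:zero}. Suppose $\psi\ge1$. The
integrand in Lemma~\ref{lem:soft} is at most $1$ on $B$ and at most $q^{6n}$
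outside $B$, so
\[
 \mu(B)\ge q^{2n}A^{-\psi}-q^{6n}=\tfrac38A^{-3\psi/2}\ge(2A)^{-3\psi/2}.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fat}]
For $\delta>3$ we have $N'=1$ and all the dimensions vanish. Otherwise apply
Proposition~\ref{prop:cover} with $\gamma=\delta/3$. For the first bound take
$b=2/\gamma$ and $A=16/\gamma^2$. Then $m=1$, condition \eqref{eq:A} holds,
and $\sqrt{2A}=3\sqrt{32}/\delta\le17/\delta$. For the second take $b=2$ and
$A=256$. Then \eqref{eq:A} holds because $16^i\ge2\cdot8^i$, and
$\frac32\log512\le10$.
\end{proof}

\section{Proof of Corollary~\ref{cor:integral}}\label{app:misc}

\begin{proof}
For $j\ge0$ let $\Psi_j=\sum_{l=0}^j\fat_{2^{-l}}(\F)$. If every $\Psi_j$ is
zero, then $\F$ is a single function and $\R_n(\F,\z)=0$. Otherwise let $k$ be
the first index with $\Psi_k>0$, so that $\Psi_j\ge j-k+1$ for $j\ge k$. Let
$\mu_j$ be the measure of Proposition~\ref{prop:cover} for $\gamma=2^{-j}$,
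$b=2$ and $A=256$, and put $\mu=\sum_{j\ge k}2^{-(j-k+1)}\mu_j$. Then
\[
 \mu\big(B_{3\cdot2^{-j}}(f(\z),\eps)\big)\ge e^{-11\Psi_j}
 \qquad\text{for all }j\ge0,\ f\in\F\text{ and }\eps .
\]
Indeed, for $j\ge k$ this mass is at least $2^{-(j-k+1)}e^{-10\Psi_j}$, and
for $j<k$ it equals one by \eqref{eq:zero}.

Given $\delta\in(0,1]$, choose $j$ with $3\cdot2^{-j}\le\delta<6\cdot2^{-j}$.
Then
\[
 h(\delta):=-\log\mu(B_\delta(f(\z),\eps))\le11\Psi_j
 \le11\sum_{i\ge0}\fat_{2^i\delta/6}(\F).
\]
For $0<\alpha\le1/6$, subadditivity of the square root and the substitution
$s=2^i\delta/6$ give
\[
 \int_{6\alpha}^1\sqrt{h(\delta)}\,d\delta
 \le\sqrt{11}\sum_{i\ge0}\frac6{2^i}\int_\alpha^1\sqrt{\fat_s(\F)}\,ds
 =12\sqrt{11}\int_\alpha^1\sqrt{\fat_s(\F)}\,ds .
\]
Now apply the bound $\E X\le0$ of Proposition~\ref{prop:mgf}, with $6\alpha$
in place of $\alpha$. The case $\alpha>1/6$ follows from $\R_n(\F,\z)\le1$,
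and the case $\alpha=0$ by letting $\alpha\downarrow0$.
\end{proof}

\end{document}
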